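# The Critical Sample Size for Laguerre Series Estimation in the Varying Coefficient Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to fit $M$ Laguerre terms to each of the $r$ coefficients of a varying coefficient model, when the effect modifier is sampled independently from the equilibrium density of the basis. The expected trace of the inverse Gram matrix is of order $M/n$ if $n/M$ stays above an explicit constant $\tau_r$, and is exponentially large if $n/M$ stays below it. One has $\tau_1=3\pi/(3\pi-8)$, $\tau_2=2\pi/(4-\pi)$ and $\tau_r=r+4.66\ldots+O(1/r)$, whatever the law of the covariates, subject to boundedness and nondegeneracy. Above the threshold, a linear estimator satisfies an oracle inequality in mean square, with no logarithmic oversampling, under short or long memory. Below it no estimator does, even without noise.

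**AMS Subject Classification:** 62G08, 62G05, 41A10, 31A15.

## 1. Introduction

Suppose that we observe $(t_i,\mathbf x_i,y_i)$, $i=1,\dots,n$, where

$$y_i=\sum_{l=1}^r\beta_l(t_i)x_{li}+\sigma\varepsilon_i .\tag{1}$$

The pairs $(t_i,\mathbf x_i)\in(0,\infty)\times\mathbb R^r$ are i.i.d., $t_i$ has density $h$, and $\boldsymbol\beta=(\beta_1,\dots,\beta_r)^T$ is unknown. This is the varying coefficient model of Hastie and Tibshirani (1993).

Benhaddou, Chokri and Pinschenat (2026), referred to as BCP, estimate $\boldsymbol\beta$ by least squares on truncated Laguerre series. Their rates rest on their Lemma 1, stated without proof. With $M$ terms per coefficient and design matrix $\Phi$, it reads

$$\mathbb E\operatorname{tr}(\Phi^T\Phi)^{-1}\asymp M/n.\tag{2}$$

No relation between $M$ and $n$ is imposed, and the expectation includes the samples on which $\Phi^T\Phi$ is nearly singular. The standard theory avoids such samples. It takes $n$ at least of order $M\log M$, and it clips or discards the estimator when stability fails; see Cohen, Davenport and Leviatan (2013), Cohen and Migliorati (2017), and Comte and Genon-Catalot (2020).

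We ask for which $M$ and $n$ relation (2) is true, and how the answer depends on $r$. For the designs adapted to the basis, the boundary turns out to be $n=\tau_rM$, where

$$\tau_r=\frac r{\ell(4/r)},\qquad \ell(k)=\frac2\pi\int_0^\infty\frac{e^{-ks}}{\cosh s}\,ds .\tag{3}$$

| $r$ | $1$ | $2$ | $4$ | $r\to\infty$ |
|---|---|---|---|---|
| $\tau_r$ | $\frac{3\pi}{3\pi-8}\approx6.61$ | $\frac{2\pi}{4-\pi}\approx7.32$ | $\frac{2\pi}{\log2}\approx9.06$ | $r+\frac{16\mathsf G}{\pi}+O(1/r)$ |

Here $\mathsf G$ is Catalan's constant. Thus no logarithm is needed. Moreover, the surplus of observations over the $rM$ parameters is a bounded multiple of $M$, however many covariates there are. The same constant decides whether any estimator can satisfy an oracle inequality in mean square.

## 2. Estimation Algorithm

Let $\phi_k(t)=e^{-t/2}L_k(t)$ be the Laguerre functions. As in BCP, put $\tilde\phi_k=\phi_k/\sqrt h$ on the support of $h$. Let $\mathcal S_M$ be the space of $\mathbb R^r$-valued functions with components in the span of $\tilde\phi_0,\dots,\tilde\phi_{M-1}$. Write

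$$\|\boldsymbol\beta\|_h^2=\int|\boldsymbol\beta|^2h\,dt,\qquad e_M(\boldsymbol\beta)=\min_{\tilde{\boldsymbol\beta}\in\mathcal S_M}\|\boldsymbol\beta-\tilde{\boldsymbol\beta}\|_h .$$

On the Laguerre–Sobolev balls of BCP, $e_M^2(\boldsymbol\beta)\le\sum_lA_lM^{-2\gamma_l}$.

The $n\times rM$ matrix $\Phi$ has entries $x_{li}\tilde\phi_k(t_i)$. The least squares estimator $\widehat{\boldsymbol\beta}\in\mathcal S_M$ has coefficient vector $(\Phi^T\Phi)^{-1}\Phi^T\mathbf Y$. If $\Gamma$ is the Gram matrix of the basis of $\mathcal S_M$ for $\|\cdot\|_h$, then the variance factor in Theorem 2 of BCP is the expectation of

$$T_n=\operatorname{tr}\big(\Gamma(\Phi^T\Phi)^{-1}\big)=\sum_{l=1}^r\int\sup_{\tilde{\boldsymbol\beta}\in\mathcal S_M}\frac{\tilde\beta_l(t)^2}{\sum_i(\mathbf x_i^T\tilde{\boldsymbol\beta}(t_i))^2}\,h(t)\,dt .\tag{4}$$

We set $T_n=\infty$ if $\Phi^T\Phi$ is singular.

**Assumption A.1.** The errors are centered Gaussian with unit variance and are independent of the design. Their covariance matrix satisfies $0<c_1\le\lambda_{\min}(\Sigma_n)\le\lambda_{\max}(\Sigma_n)\le c_2n^{1-\alpha}$, where $0<\alpha\le1$.

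**Assumption A.2.** For some $K\ge1$ and $\kappa>0$, one has $|\mathbf x_1|\le K$ and $\mathbb E\big[|v^T\mathbf x_1|^{-\kappa}\mid t_1=t\big]\le K$ for all $t$ and all unit vectors $v$.

**Assumption A.3.** The density $h$ is one of the following, with $t_*>0$ fixed:

$$\text{(H)}\quad h(t)=\frac1{2\pi M}\sqrt{\frac{4M-t}t}\ \text{ on }(0,4M),\qquad\quad\text{(B)}\quad h(t)=\frac1{\pi\sqrt{t(t_*-t)}}\ \text{ on }(0,t_*).$$

**Remark 1.** A.2 holds if $\mathbf x_1$ is bounded and has a uniformly bounded conditional density, apart from a possible intercept coordinate. It includes ordinary regression, where $r=1$ and $\mathbf x_1=1$. The densities (H) and (B) are the equilibrium densities of the first $M$ Laguerre functions on the half-line and on a bounded range. Sampling from such densities was proposed by Narayan, Jakeman and Zhou (2017).

**Remark 2.** Two assumptions of BCP had to be changed. A stationary sequence cannot have $\lambda_{\min}(\Sigma_n)\to\infty$, and no density is bounded away from zero on $(0,\infty)$.

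Positivity of $h$ is not enough for (2). If $h(t)=\lambda e^{-\lambda t}$, then all $t_i\le\lambda^{-1}\log n$ with probability at least $1/4$. Testing with $\tilde\beta_1\sqrt h=t^{M-1}e^{-t/2}$ gives

$$\mathbb E\operatorname{tr}(\Phi^T\Phi)^{-1}\ge\frac{\lambda\,(2M-2)!}{4K^2n^2(\lambda^{-1}\log n)^{2M-2}},$$

which exceeds $e^M$ once $M\ge C\log n$.

In the theorems below, A.1–A.3 hold, $\delta>0$ is fixed and $M\ge M_0$. The positive constants $c,C,M_0$ do not depend on $n$, $M$, $\sigma$ or $\boldsymbol\beta$.

## 3. The Inverse Gram Matrix and Its Asymptotic Analysis

For $p\ge1$ put $\tau(r,p)=r/\ell(4p/r)$, so that $\tau(r,1)=\tau_r$.

**Theorem 1.** *Let $p\ge1$.*

*(i) If $n\ge(\tau(r,p)+\delta)M$, then $cM/n\le(\mathbb ET_n^p)^{1/p}\le CM/n$.*

*(ii) If $n\le(\tau(r,p)-\delta)M$, then $\mathbb ET_n^p\ge e^{cM}$.*

*Under (H) one has $T_n\le\operatorname{tr}(\Phi^T\Phi)^{-1}\le2T_n$, so both statements also hold for the trace in (2).*

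The lower bound comes from rare samples that are thin on a short initial interval. The upper bound shows that no other configuration of design points or covariates gives a larger threshold.

## 4. Estimators of the Vector of Functional Coefficients and Their Risk

**Theorem 2.** *If $n\ge(\tau_r+\delta)M$, then*

$$\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_h^2\le C\big(Me_M^2(\boldsymbol\beta)+\sigma^2Mn^{-\alpha}\big).$$

*If $rM\le n\le(\tau_r-\delta)M$, then $\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_h^2\ge c_1\sigma^2e^{cM}$ for every $\boldsymbol\beta$.*

Both terms of the upper bound improve if the fit is localized. Put

$$\xi(t)=M\int_0^th,\qquad\omega_j(t)=(1+|\xi(t)-j|)^{-2},\quad j=1,\dots,M.$$

Choose uniformly at random $N=\lfloor n/n_*\rfloor$ disjoint groups of $n_*=\lceil(\tau_r+\delta/2)M\rceil+1$ observations. Within a group, for each $j$, minimize

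$$\sum_i\omega_j(t_i)\big(y_i-\mathbf x_i^T\tilde{\boldsymbol\beta}(t_i)\big)^2$$

over $\mathcal S_M$, and use the minimizer on $\{j-1<\xi(t)\le j\}$. Let $\check{\boldsymbol\beta}$ be the average of the $N$ resulting functions.

**Theorem 3.** *If $n\ge(\tau_r+\delta)M$, then for every $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_h<\infty$ and every $\sigma\ge0$,*

$$\mathbb E\|\check{\boldsymbol\beta}-\boldsymbol\beta\|_h^2\le C\Big(e_M^2(\boldsymbol\beta)+\sigma^2\frac Mn+\sigma^2n^{-\alpha}\Big).\tag{5}$$

## 5. Minimax Lower Bounds

**Theorem 4.** *Let $n\le(\tau_r-\delta)M$, and let $\boldsymbol\beta^\circ$ be any estimator.*

*(i) If $\sigma>0$, then $\sup_{\boldsymbol\beta\in\mathcal S_M}\mathbb E\|\boldsymbol\beta^\circ-\boldsymbol\beta\|_h^2\ge c_1\sigma^2e^{cM}$.*

*(ii) If $\sigma=0$ and $\mathbb E\|\boldsymbol\beta^\circ-\boldsymbol\beta\|_h^2\le C_*e_M^2(\boldsymbol\beta)$ for all $\boldsymbol\beta$, then $C_*\ge e^{cM}$.*

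**Remark 3.** By Theorems 3 and 4, $\tau_r$ is the exact threshold for (5). We do not treat the critical case $n/M\to\tau_r$, or unequal truncation levels.

**Remark 4.** Under (B), the theorems remain true if $\mathcal S_M$ is replaced by the polynomials of degree less than $M$. In the proofs one drops the weight $w$ from the representation of $\tilde{\boldsymbol\beta}$ and from (9), and integrates against $\mu$ in place of $du$. In particular, polynomial approximation from independent Chebyshev samples can be quasi-optimal in mean square with $6.62M$ points, and cannot with $6.61M$.

Cohen et al. (2013) and Cohen and Migliorati (2017) proved mean square bounds from independent samples of size of order $M\log M$. Chen and Price (2019) and Dolbeault and Cohen (2022) removed the logarithm for general spaces by choosing dependent points. Adcock (2024) and Krieg and Ullrich (2026) survey this work. Here the points remain independent.

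Krieg, Novak and Sonnleitner (2022) showed that independent points lose no logarithm in the mean square recovery of Sobolev functions. That result concerns rates over a ball, whereas (5) holds for each function. Our localized fit is a version of the moving least squares used in that literature. The additive form of the memory term in (5) is familiar from Yang (2001).

Mourtada (2022) identified the expected normalized trace with the minimax risk over a linear class, and Theorem 4(i) uses his argument. His upper bounds need a small-ball condition uniform in the dimension, which polynomial spaces do not satisfy. Nordio, Chiasserini and Viterbo (2008) observed in simulations that the trigonometric analogue of $\mathbb ET_n$ diverges at a finite sampling ratio. We know of no published proof of such a transition, or of any study of its dependence on $r$.

## 6. Proofs

### 6.1. Preliminaries

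Put $b=1$ and $t=Mu$ under (H). Put $b=0$ and $t=t_*u/4$ under (B). The law $\mu$ of $u_i$ is that of $2-2\cos\theta$, where $\theta$ has density $(1+b\cos\theta)/\pi$ on $(0,\pi)$. Let $w$ be the density of $\mu$. We regard $\xi$ and $\omega_j$ as functions of $u$.

Write $V_\nu(z)=\int\log|z-s|\,d\nu(s)$. The expansion $\log|2\cos\theta-2\cos\theta'|=-2\sum_{k\ge1}k^{-1}\cos k\theta\cos k\theta'$ gives

$$V_\mu(u)=b(u/2-1),\qquad0\le u\le4.\tag{6}$$

Since $\mu([u,u+s])\asymp s(u+s)^{-1/2}(4-u)^{b-1/2}$, all intervals $J\subset I\subset[0,4]$ satisfy

$$c\,(|J|/|I|)^{3/2}\le\mu(J)/\mu(I)\le C\,(|J|/|I|)^{1/2}.\tag{7}$$

Also

$$w\asymp(\xi/M)^{-1}(1-\xi/M)^{4b/3-1}.\tag{8}$$

Let $\Delta_j=\{u\in[0,4]:j-1\le\xi\le j\}$, and let $w_j$ be the value of $w$ where $\xi=j-\frac12$. By (8), $w_j|\Delta_j|\le C/M$ and $w_j\ge c/M$.

Let $\mathcal F$ consist of the functions $F=Pe^{-MV_\mu}$ on $[0,4]$, where $P$ is an $\mathbb R^r$-valued polynomial of degree less than $M$. Under (H), the elements of $\mathcal S_M$ are $\tilde{\boldsymbol\beta}(t)=F(u)/\sqrt{w(u)}$. Under (B) there is a further factor $e^{-t/2}$, which affects only constants. Define

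$$\mathcal F_j=\big\{F\in\mathcal F:\ \omega_j(u_i)|\mathbf x_i^TF(u_i)|^2\le w(u_i)/w_j\ \text{ for all }i\big\},\qquad\Lambda_j=\sup_{F\in\mathcal F_j}\max_{\Delta_j}|F|.\tag{9}$$

By homogeneity, every $\tilde{\boldsymbol\beta}\in\mathcal S_M$ satisfies

$$|\tilde{\boldsymbol\beta}(t)|^2w(u)\le Cw_j\Lambda_j^2\sum_i\omega_j(t_i)\big(\mathbf x_i^T\tilde{\boldsymbol\beta}(t_i)\big)^2,\qquad u\in\Delta_j.\tag{10}$$

All upper bounds follow from one estimate.

**Proposition 1.** *Let $p\ge1$, $\tau>\tau(r,p)$ and $n=\lceil\tau M\rceil$. Then $\max_j\mathbb E\Lambda_j^{2p}\le C$ for $M\ge M_0$.*

To prove it, we select interpolation nodes from the sample so that the logarithm of the interpolation constant is bounded by the entropy of the sample (Section 6.2). We then show that $r$ scalar observations with random covariates are as good as one observation of the whole vector (Section 6.3).

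### 6.2. An entropy inequality for potentials

The first lemma is the source of $\ell$. Its proof uses subordination, in the manner of the classical sharp inequalities for conjugate functions (Pichorides (1972)).

**Lemma 1.** *Let $\mathfrak m_1,\mathfrak m_2$ be probability measures on $[0,4]$, let $c\in\mathbb R$, and put $g=\frac12(V_{\mathfrak m_1}-V_{\mathfrak m_2}-c)_+$. Then for $k>0$,*

$$\log\int e^{-kg}d\mu\le-k\,\ell(k)\int g\,d\mu .$$

**Proof.** By continuity we may assume $c\ne0$. We may also assume that $g$ is not a.e. zero.

The function $\max(V_{\mathfrak m_1}-c,V_{\mathfrak m_2})$ is subharmonic and equals one of its two arguments near infinity. It is therefore a constant plus the potential of a compactly supported probability measure. Balayage onto $[0,4]$ preserves the mass and changes the potential on $[0,4]$ by a constant (Saff and Totik (1997), Section II.4). Hence $g=c'+\frac12(V_{\mathfrak m_3}-V_{\mathfrak m_2})$ a.e. on $[0,4]$, for a probability measure $\mathfrak m_3$ on $[0,4]$.

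For $|z|<1$ put

$$\mathfrak g(z)=c'+\tfrac12\int\log\big(1-(2-s)z+z^2\big)\,d(\mathfrak m_3-\mathfrak m_2)(s)=g_0+g_1z+\cdots .$$

Its coefficients are real, and $\operatorname{Re}\mathfrak g$ is the Poisson integral of $g(2-2\cos\theta)$. Thus $\operatorname{Re}\mathfrak g>0$ and $\int g\,d\mu=g_0+bg_1/2$. For nonreal $z$, the numbers $z+z^{-1}-(2-s)$ lie in one open half-plane, so their arguments vary by less than $\pi$. Therefore $\mathfrak g$ maps the disc into the half-strip $\{\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|<\pi/2\}$.

Let $H$ be the bounded harmonic function on the half-strip with boundary values $e^{-k\operatorname{Re}\zeta}$. It majorizes this subharmonic function. Integrate the harmonic function $H\circ\mathfrak g$ against $(1+b\cos\theta)/2\pi$ over circles whose radius tends to $1$. This gives

$$\int e^{-kg}d\mu\le H(g_0)+H'(g_0)\,bg_1/2,\tag{11}$$

where $H'$ is the derivative along the real axis.

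Odd reflection of $H-1$ and the Poisson formula for the full strip give, for $x\ge0$,

$$-H'(x)=k\int_{\mathbb R}\frac{e^{-k|s|}}{\pi\cosh(x-s)}\,ds .$$

The right side is even and log-concave, as a convolution of two such functions. It decreases on $[0,\infty)$, so $H$ is convex there. Hence the right side of (11) is at most $H(\int g\,d\mu)$.

The function $H(x)=\int_x^\infty(-H')$ is also log-concave, with $H(0)=1$ and $H'(0)=-k\ell(k)$. Thus $H(x)\le e^{-k\ell(k)x}$. ∎

The next lemma concerns a constrained equilibrium problem of the kind studied by Rakhmanov (1996).

**Lemma 2.** *Let $q,n'>0$, let $\psi$ be a bounded probability density with respect to $\mu$, and let $\tilde\mu$ be a nonzero measure with $\tilde\mu\le\frac{n'}r\ell(2q/r)\,\mu$. There is a measure $\nu\le\frac{n'}r\psi\mu$, with the same mass as $\tilde\mu$, such that*

$$\operatorname*{osc}_{\mathbb C}\,(V_\nu-V_{\tilde\mu})\le\frac{n'}q\int\psi\log\psi\,d\mu .$$

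**Proof.** The potentials are continuous and the masses agree. By the maximum principle, the oscillation equals the maximum of $\int f\,d(\tilde\mu-\nu)$ over $f=V_{\mathfrak m_1}-V_{\mathfrak m_2}$, with $\mathfrak m_1,\mathfrak m_2$ as in Lemma 1. The densities of the admissible $\nu$ form a weakly compact convex set in $L^2(\mu)$. By the minimax theorem, it suffices to find a suitable $\nu$ for each $f$.

Choose $c$ and $\nu$ of the right mass so that $\nu=\frac{n'}r\psi\mu$ on $\{f>c\}$ and $\nu=0$ on $\{f<c\}$. With $g=\frac12(f-c)_+$ and $k=2q/r$,

$$\int f\,d(\tilde\mu-\nu)\le\frac{2n'}r\Big(\ell(k)\int g\,d\mu-\int g\psi\,d\mu\Big).$$

Jensen's inequality gives $-k\int g\psi\,d\mu\le\int\psi\log\psi\,d\mu+\log\int e^{-kg}d\mu$. By Lemma 1, the bracket is at most $k^{-1}\int\psi\log\psi\,d\mu$. ∎

### 6.3. Interpolation with random covariates

In this subsection $a$ is large, $\varrho=a^{-7}$, and $\nu$ is a measure on $[-1,1]$ with

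$$\nu(J)\le a^2|J|^{1/2}\quad\text{for all intervals }J.\tag{12}$$

A finite set $Z$ has *discrepancy at most $D$* if $|\#(Z\cap J)-\nu(J)|\le D$ for all intervals $J$.

**Lemma 3.** *Let $Z\subset[-1,1]$ be $\varrho$-separated with discrepancy at most $D$, where $D\ge1$. Put $S(z)=\prod_{s\in Z}(z-s)$ and $E=CD\log a$. For $|z|\le2$ and $s\in Z$,*

$$|S(z)|,\ \Big|\frac{S(z)}{z-s}\Big|\le e^{V_\nu(z)+E},\qquad|S'(s)|\ge e^{V_\nu(s)-E},$$

*and $|S(z)|\ge e^{V_\nu(z)-E}$ if $\operatorname{dist}(z,Z)\ge\varrho$. Moreover, $|V_\nu(z)-V_\nu(z')|\le C$ if $|z-z'|\le\varrho$.*

**Proof.** The function $s\mapsto\log\max(|z-s|,\varrho)$ has supremum norm and total variation $O(\log a)$. By integration by parts, its sum over $Z$ and its $\nu$-integral differ by $O(D\log a)$. Omitting one term costs $O(\log a)$. By (12),

$$\int\log(1+\varrho/|z-s|)\,d\nu(s)\le Ca^2\varrho^{1/2}\le C.$$

This removes the truncation from the integral and also proves the last assertion. ∎

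**Lemma 4.** *Let $\nu$ have mass $O(a)$. Let $Z_1,\dots,Z_r$ be disjoint sets, each of discrepancy at most $4\sqrt a$, whose union $Z\subset[-1+\varrho,1-\varrho]$ is $\varrho$-separated. Let $\mathbf x_s$, $s\in Z$, be independent vectors obeying the bounds in A.2. Outside an event of probability at most $C^ae^{-\kappa a^{3/2}}$, the following holds.*

*Let $G$ be any $\mathbb C^r$-valued analytic function on the unit disc, with $|G|$ continuous on the closed disc. If $|G|\le e^{V_\nu}$ on the circle and $|\mathbf x_s^TG(s)|\le e^{V_\nu(s)}$ on $Z$, then*

$$\log|G(z)|\le V_\nu(z)+Ca^{3/4}\log a\qquad\text{for }|z|\le1/2.$$

**Proof.** Write $V=V_\nu$, $d=\#Z=O(a)$ and $k=\lceil a^{3/4}\rceil$. The symbols $E_0$ and $E_1$ denote quantities that are $O(\sqrt a\log a)$ and $O(k\log a)$, respectively.

*A random determinant.* Let $l(s)$ be the index with $s\in Z_{l(s)}$. On the space of vector polynomials $Q$ with $\deg Q_l<\#Z_l$, use the coordinates $[Q]=\big(Q_{l(s)}(s)e^{-V(s)}\big)_{s\in Z}$. Lagrange's formula and Lemma 3 give

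$$|Q(z)|\le e^{V(z)+E_0}\,|[Q]|,\qquad|z|\le1.\tag{13}$$

Hence the matrix $\mathbf A:[Q]\mapsto\big(\mathbf x_s^TQ(s)e^{-V(s)}\big)_{s\in Z}$ has norm at most $e^{E_0}$.

Its determinant is linear in each $\mathbf x_s$, and it equals $1$ when every $\mathbf x_s$ is the $l(s)$-th coordinate vector. Integrate the $\mathbf x_s$ one at a time, using $\mathbb E|v^T\mathbf x_s|^{-\kappa}\le K|v_{l(s)}|^{-\kappa}$. This gives $\mathbb E|\det\mathbf A|^{-\kappa}\le K^d$. So $|\det\mathbf A|\ge e^{-a^{3/2}}$ outside an event of the stated probability.

*Reduction to a polynomial.* Delete $k$ points from $Z_l$, or all of them if there are fewer. Let $P_l$ interpolate $G_l$ at the remaining points, with $P_l=0$ if none remain. Hermite's remainder formula on the unit circle and Lemma 3 with $D=O(k)$ give

$$|G(z)-P(z)|\le e^{V(z)+E_1},\qquad|z|\le1-\varrho .$$

Thus $|\mathbf x_s^TP(s)|\le e^{V(s)+E_1}$ on $Z$, and it remains to bound $P$.

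*Multiples of $P$.* Fix $|z_0|\le1/2$ with $P(z_0)\ne0$. The polynomials $Q_j=(z-z_0)^jP$, $0\le j<k$, belong to our space, and $|\mathbf A[Q_j]|\le e^{E_1}$. If $\mathcal V$ is the $k$-dimensional volume spanned by the $[Q_j]$, then

$$|\det\mathbf A|\,\mathcal V\le\|\mathbf A\|^{d-k}\prod_j|\mathbf A[Q_j]|\le e^{dE_0+kE_1}.$$

Since $dE_0+a^{3/2}=O(k^2\log a)$, we get $\mathcal V\le e^{kE_1}$.

For $0\le i<k$, let $\lambda_i(Q)$ be the $i$-th Taylor coefficient at $z_0$ of $P(z_0)^*Q/|P(z_0)|$. By (13) and Cauchy's estimate on $|z-z_0|=\varrho$, we have $\|\lambda_i\|\le e^{V(z_0)+E_1}$. The matrix $(\lambda_i(Q_j))$ is triangular, with diagonal entries $|P(z_0)|$. Therefore

$$|P(z_0)|^k\le\mathcal V\prod_i\|\lambda_i\|\le e^{k(V(z_0)+E_1)}.\qquad∎$$

### 6.4. Proof of Proposition 1

Fix $q>2p$ with $\tau\ell(2q/r)>r$. The density $2/(\pi\cosh s)$ on $(0,\infty)$ has tail $\frac4\pi\arctan e^{-s}>e^{-s}$. Hence $\ell(k)<1/(1+k)$, and so $\tau-r>2q$.

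**Step 1: very large values.** We claim that for some constant $B\ge1$,

$$\mathbb P\Big(\sup_{F\in\mathcal F_j}\max_{[0,4]}|F|\ge e^a\Big)\le e^{-qa},\qquad a\ge BM.\tag{14}$$

Choose $\vartheta_0<1/2$ with $\vartheta_0(\tau-r)>q$, and put $\vartheta=\vartheta_0/(M+1)$. Fix $F\in\mathcal F$ with $\max|F|\ge e^a$. Factor its largest component, and let $s_i$ be the points of $[0,4]$ nearest to the roots. This gives

$$|F(u)|\ge r^{-1/2}e^{a-2M}\prod_i\frac{|u-s_i|}8,$$

with at most $M-1$ factors.

A constraint in (9) implies $|\mathbf x^TF(u)|\le CM^2/(u(4-u))$. Apply Markov's inequality with exponent $\vartheta$, then A.2, then Hölder's inequality for $M+1$ factors. By (7), $\sup_s\int|u-s|^{-\vartheta_0}d\mu(u)<\infty$. So one observation satisfies its constraint with probability at most $Ce^{-\vartheta a}$.

We finish with a sample compression argument. Almost surely, any $rM$ of the linear forms in (9) are linearly independent. Thus $\mathcal F_j$ is a compact polytope, and the supremum in (14) is attained at a vertex. A candidate vertex is determined by $rM$ observations and $rM$ signs, and is independent of the other observations. The probability in (14) is therefore at most $C^ne^{-\vartheta(n-rM)a}$, which proves the claim.

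**Constants.** For an interval $I\subset[0,4]$ put

$$\chi_I(z)=\frac1{\mu(I)}\int_I\log\frac{|z-s|}{|I|}\,d\mu(s).$$

Then $\chi_I\le0$ on $I$. By (7), there is an absolute constant $C_1$ with

$$\big|\chi_I(z)-\log\big(1+\operatorname{dist}(z,I)/|I|\big)\big|\le C_1,\qquad z\in\mathbb C.\tag{15}$$

Let $C_2=5+2C_1$. Choose $\eta>0$ so that

$$\tau\ell(2q/r)>r(1+2\eta),\qquad q(1-C_2\eta)-\eta>2p.$$

Put $\eta'=\eta/(2B)$ and $R=\exp(2C_1+2/\eta')$. Finally take $a_0$ large. Below, $o(a)$ is uniform in $M$ and in all locations.

**Step 2: choice of a location and a scale.** For integers $1\le m\le M$ and $a\ge a_0$, let $I=\{u\in[0,4]:|\xi(u)-m|\le a\}$. Let $\mathcal E(m,a)$ be the event that some $F\in\mathcal F_j$ satisfies $\max_{\Delta_m}|F|\ge e^a$ and

$$\log|F(u)|\le2a+\eta'a\log\big(1+\operatorname{dist}(u,I)/|I|\big),\qquad0\le u\le4.\tag{16}$$

Suppose $\Lambda_j\ge e^{a_*}$ for an integer $a_*\ge a_0$. Take an extremal $F$ and start from $(m,a)=(j,a_*)$. If (16) fails at $u'\in\Delta_{m'}$, move to $(m',a')$, where $a'=\lfloor\log|F(u')|\rfloor\ge2a$.

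At such a move, $\log(1+\operatorname{dist}(u',I)/|I|)\le a'/(\eta'a_0)$. So (7) gives

$$|m'-m|\le Ca\,e^{3a'/(2\eta'a_0)}\le\tfrac12e^{\eta a'}.$$

The inequality $|m-j|\le e^{\eta a}$ is therefore preserved. The process stops because $F$ is bounded. Using (14) when it stops at $a>BM$, we obtain

$$\mathbb P(\Lambda_j\ge e^{a_*})\le e^{-qa_*}+\sum_{a_*\le a\le BM}\ \sum_{|m-j|\le e^{\eta a}}\mathbb P(\mathcal E(m,a)).$$

By the choice of $\eta$, it suffices to prove that every term of the double sum satisfies

$$\mathbb P(\mathcal E(m,a))\le\exp\big(-q(1-C_2\eta)a+o(a)\big).\tag{17}$$

**Step 3: thinning the sample.** Let $\mathcal D$ be the closed disc of radius $R|I|$ about the midpoint of $I$, and let $I'=\mathcal D\cap[0,4]$. By (7),

$$a/B\le M\mu(I)\le M\mu(I')\le Ca.$$

Divide $I'$ into $L=\lfloor a^{2/3}\rfloor$ consecutive intervals $I_1,\dots,I_L$ of equal $\mu$-mass, and put $I_0=[0,4]\setminus I'$. Let $n_i$ be the number of design points in $I_i$ and $\bar n_i$ its mean. For $i\ge1$ we have $\bar n_i=\bar n\asymp a^{1/3}$. Put

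$$\mathcal K=\sum_{i=0}^Ln_i\log(n_i/\bar n_i).$$

Call a design point in $I'$ *crowded* if, in the coordinate $\xi$, it lies within $a^{-2}$ of an endpoint of $I'$ or of a design point in $I'$ with smaller index. Consider three conditions:

1. $I'$ contains at most $C_3a$ design points.
2. $\mathcal K\le q(1-C_2\eta)a$.
3. At most $2qa/\log a$ points are crowded.

For $C_3$ large, condition 1 fails with probability at most $e^{-qa}$, by Chernoff's bound. Under condition 1 there are at most $(C_3a+1)^L=e^{o(a)}$ count vectors, and each has probability at most $e^{-\mathcal K}$.

Given which points fall in $I'$, and under condition 1, each is crowded with conditional probability at most $Ca^{-2}$ given the earlier ones. The probability of $v$ or more crowded points is then at most $(C/a)^v$. This is less than $e^{-qa}$ for $v\ge2qa/\log a$.

Thus the three conditions hold outside an event whose probability obeys (17). Assume them from now on.

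Write $\mathcal K$ as the sum of the nonnegative terms $n_i\log(n_i/\bar n_i)-n_i+\bar n_i$. This shows that the intervals $I_i$, $i\ge1$, with $n_i>\sqrt a$ contain $O(a/\log a)$ points in total. Delete the crowded points. Then delete as few more as needed to make each remaining count $n_i'$, $i\ge1$, a multiple of $r$ not exceeding $\sqrt a$. In all, $v=O(a/\log a)$ points are deleted, $v_i$ of them from $I_i$.

Put $n_0'=n_0$, $n'=n-v$, and $\psi=n_i'/(n'\mu(I_i))$ on $I_i$. Superadditivity of $x\log x$ and the bound $\log x\le\sqrt x$ give

$$n'\int\psi\log\psi\,d\mu\le\mathcal K+v+\sum_{i\ge1}v_i\log\frac{\bar n}{v_i}\le\mathcal K+v+\sqrt{L\bar nv}=\mathcal K+o(a).$$

**Step 4: choice of nodes.** Apply Lemma 2 to $\tilde\mu=M\mu+\eta M\mu|_I$. Its hypothesis holds because $v\le CM/\log a_0$ and $\tau\ell(2q/r)>r(1+2\eta)$.

Put $A=\eta M\mu(I)$, so that $2\eta'a\le A\le2\eta a$. We obtain a measure $\nu\le\frac{n'}r\psi\mu$ and a real number $c_*$ such that, on $\mathbb C$,

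$$MV_\mu+A\chi_I\le V_\nu+c_*\le MV_\mu+A\chi_I+D,\qquad D=(1-C_2\eta)a+o(a).\tag{18}$$

For each $l$, let $Z_l$ contain

$$\lfloor\nu(I_1\cup\dots\cup I_i)\rfloor-\lfloor\nu(I_1\cup\dots\cup I_{i-1})\rfloor$$

of the retained points of $I_i$, for $i=1,\dots,L$. Since $\nu(I_i)\le n_i'/r$ and $n_i'/r$ is an integer, the $r$ sets can be chosen disjoint. Each has discrepancy at most $4\sqrt a$ from $\nu|_{I'}$.

Map $\mathcal D$ affinely onto the unit disc. By (7), the nodes become $ca^{-6}$-separated from each other and from $\pm1$. Condition (12) follows from (7) and $\nu|_{I'}\le a^{7/6}\mu|_{I'}/\mu(I')$. The construction depends only on the $u_i$, so Lemma 4 applies conditionally on them.

**Step 5: conclusion.** Suppose that $F=Pe^{-MV_\mu}$ realizes $\mathcal E(m,a)$. By (15), (16) and the maximum principle in $\mathbb C\setminus[0,4]$,

$$\log|P|\le MV_\mu+2a+\eta'a(\chi_I+C_1)\quad\text{on }\mathbb C.$$

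We now derive three estimates from (18).

- On $\partial\mathcal D$ we have $\chi_I\ge C_1+2/\eta'$. Since $A\ge2\eta'a$, it follows that $\log|P|\le V_\nu+c_*$ there.
- Put $Y=2e^{\eta a}$. At a node $u_i$ we have $|\xi-j|\le Y$ and $\min(\xi,M-\xi)\ge1/Y$. By (8) and (9), $|\mathbf x_i^TF(u_i)|\le CY^3\le e^{4\eta a}$. Hence $\log|\mathbf x_i^TP(u_i)|\le V_\nu(u_i)+c_*+(C_2-1)\eta a$.
- At some point of $\Delta_m\subset I$ we have $\log|P|\ge V_\nu+c_*+a-D$.

Inside $\mathcal D$, the potential of $\nu|_{I_0}$ is the real part of an analytic function $f$. Put

$$G=P\exp\big(-f-c_*-(C_2-1)\eta a\big).$$

By the first two estimates, $G$ satisfies the hypotheses of Lemma 4 for the measure $\nu|_{I'}$, after the rescaling. Outside the exceptional event of that lemma, the third estimate yields

$$a-D-(C_2-1)\eta a\le o(a).$$

This says $\eta a\le o(a)$, which is false for $a\ge a_0$. The exceptional event has probability at most $C^ae^{-\kappa a^{3/2}}\le e^{-qa}$. So (17) holds. ∎

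### 6.5. Proof of Theorem 1

**Comparison of the traces.** Assume (H). Orthonormality of the $\phi_k$ gives $\Gamma\le\mathbf I$.

For a scalar polynomial $P$ of degree less than $M$, put $G(z)=P(z)\exp(-M\int\log(z-s)\,d\mu(s))$. This function is bounded and analytic off $[0,4]$, and it vanishes at infinity. Its boundary values have modulus $|F|$. Cauchy's formula gives

$$|G(u)|\le\frac1\pi\int_0^4\frac{|F(s)|}{u-s}\,ds,\qquad u>4.$$

By Hilbert's inequality, $\int_4^\infty|G|^2\le\int_0^4|F|^2$. For $u>4$ we have $V_\mu'(u)\le\int(4-s)^{-1}d\mu(s)=1/2$, so $|P(u)|e^{-M(u/2-1)}\le|G(u)|$. Hence $\Gamma\ge\frac12\mathbf I$.

**Part (i).** Operator convexity of the inverse gives $\mathbb E(\Phi^T\Phi)^{-1}\ge(nK^2\Gamma)^{-1}$, which proves the lower bound.

For a sample of size $\lceil(\tau(r,p)+\delta/2)M\rceil$, (4) and (10) give $T_n\le CM^{-1}\sum_j\Lambda_j^2$. This is bounded in $L^p$ by Proposition 1. A general sample contains $N\asymp n/M$ disjoint groups of that size, with design matrices $\Phi_1,\dots,\Phi_N$. The upper bound follows from

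$$(\Phi^T\Phi)^{-1}\le N^{-2}\sum_{i=1}^N(\Phi_i^T\Phi_i)^{-1}.$$

**Part (ii).** We construct an element of $\mathcal F$ that is large at $0$ and at most polynomially large at every observation.

Fix a small $\eta>0$, and define $u_*$ by $\xi(u_*)=\lfloor\eta M\rfloor$. Let $\Omega$ be the complement of $[u_*,4]$ in the Riemann sphere. Let $\varphi$ be the inverse Joukowski map of $\Omega$ onto the unit disc, with $\varphi(\infty)=0$. For $0\le s<u_*$ put

$$b_s=\frac{\varphi-\varphi(s)}{1-\varphi(s)\varphi},\qquad g(s)=-\log|b_s(0)|,\qquad U=-\int_0^{u_*}\log|b_s|\,d\mu(s).$$

Put $g=0$ on $[u_*,4]$, so that $U(0)=\int g\,d\mu$.

The function $U+V_\mu+\log|\varphi|$ is bounded and harmonic in $\Omega$, with the affine boundary values (6). It therefore equals $\operatorname{Re}(a_1+a_2\varphi)$ for bounded real constants $a_1,a_2$. So $W=e^{a_1+a_2\varphi}/\varphi$ satisfies $|W|=e^{U+V_\mu}$. The functions $\log|W|$ and $V_\mu$ are Hölder continuous of order $1/2$ and agree on $[u_*,4]$. Hence $|W|^M\le Ce^{MV_\mu}$ within distance $2M^{-4}$ of that interval.

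Next we form a Blaschke–Potapov product. Start from the $r\times r$ matrix $\mathbf B=\mathbf I$. For each $u_i<u_*$ in turn, choose a rank-one orthogonal projection $\Pi$ with $\mathbf x_i^T\mathbf B(u_i)(\mathbf I-\Pi)=0$. Then replace $\mathbf B$ by $\mathbf B\,(\mathbf I-\Pi+b_{u_i}\Pi)$.

The final product satisfies $\|\mathbf B\|\le1$, $\det\mathbf B=\prod b_{u_i}$, and $\mathbf x_i^T\mathbf B(u_i)=0$ for all $u_i<u_*$. Since $\|\mathbf B(0)\|\ge|\det\mathbf B(0)|^{1/r}$, there is a unit vector $v$ with

$$|\mathbf B(0)v|\ge\exp\Big(-\frac1r\sum_ig(u_i)\Big).$$

Put $G=\varphi W^M\mathbf Bv$. Let $S$ be the monic polynomial with zeros at the points where $\xi=\frac12,\frac32,\dots,M-\frac12$. Let $\mathcal C$ be the positively oriented curve at distance $M^{-4}$, or at distance $2M^{-4}$, from $[u_*,4]$. Define

$$P(z)=G(z)\,\mathbf 1\{z\text{ outside }\mathcal C\}+\frac{S(z)}{2\pi i}\oint_{\mathcal C}\frac{G(\zeta)\,d\zeta}{S(\zeta)(\zeta-z)} .$$

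The jumps across $\mathcal C$ cancel, and $P(z)=O(z^{M-1})$. So $P$ is a polynomial of degree less than $M$. It is real by symmetry, and it is the same for both curves.

For $u\in[0,4]$, use the curve farther from $u$. Lemma 3 with $a=M$, applied to the rescaled measure $M\mu$, bounds the second term by $M^Ce^{MV_\mu(u)}$. Consequently $F=Pe^{-MV_\mu}$ satisfies

$$\max_i|\mathbf x_i^TF(u_i)|\le M^C,\qquad|F(0)|\ge cX^{1/2}-M^C,$$

where

$$X=\exp\Big(2M\int g\,d\mu-\frac2r\sum_ig(u_i)\Big).$$

We also have $|F(0)|^2\le CM^2\int_0^4|F|^2du$. Under (B) this follows from the Legendre expansion. Under (H) it follows from $\phi_k(0)=1$ and $\Gamma\ge\frac12\mathbf I$. With $\Xi=\sum_i1/w(u_i)$, formula (4) now gives

$$X\le M^C(1+T_n)(1+\Xi).$$

Under the law tilted by $X^p$, the $u_i$ are i.i.d. with density at most $w/(1-\eta)$, so $\Xi$ has mean $O(M)$. Jensen's inequality yields $\mathbb E(1+T_n)^p\ge M^{-C}\mathbb EX^p$. Moreover,

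$$\log\mathbb EX^p=2pM\int g\,d\mu+n\log\int e^{-2pg/r}d\mu .\tag{19}$$

The function $g$ is the Green function of $\Omega$ with pole at $0$. Explicitly,

$$g(u)=2\operatorname{arccosh}(1/s),\qquad s^2=\frac{u(4-u_*)}{u_*(4-u)},\qquad0<u<u_*.$$

As $\eta\to0$, the conditional density of $s$ given $u<u_*$ tends uniformly to $1$ on $(0,1)$. We have

$$\int_0^1\operatorname{arccosh}(1/s)\,ds=\frac\pi2,\qquad\int_0^1\big(1-e^{-k\operatorname{arccosh}(1/s)}\big)\,ds=\frac\pi2k\,\ell(k).$$

Taking $k=4p/r$, we find that (19) equals

$$\frac{2\pi p}r\lfloor\eta M\rfloor\Big(r-\frac nM\,\ell(4p/r)+o(1)\Big),$$

where $o(1)\to0$ as $\eta\to0$. If $n\le(\tau(r,p)-\delta)M$, this is at least $cM$ for a sufficiently small fixed $\eta$. ∎

### 6.6. Proofs of Theorems 2–4

Let $\tilde{\boldsymbol\beta}$ be the projection of $\boldsymbol\beta$ on $\mathcal S_M$, and put $\rho_i=\mathbf x_i^T(\boldsymbol\beta-\tilde{\boldsymbol\beta})(t_i)$. Then $\mathbb E\rho_i^2\le K^2e_M^2(\boldsymbol\beta)$. Both estimators are linear in $\mathbf Y$ and reproduce $\mathcal S_M$.

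**Proof of Theorem 2.** The least squares fit to $(\rho_i)$ has squared norm at most $T_n\sum_i\rho_i^2$. Deleting observation $i$ increases $T_n$ and makes it independent of $\rho_i$. By Theorem 1(i), the expectation is at most $CMe_M^2(\boldsymbol\beta)$.

Given the design, the integrated variance of $\widehat{\boldsymbol\beta}$ lies between $\sigma^2\lambda_{\min}(\Sigma_n)T_n$ and $\sigma^2\lambda_{\max}(\Sigma_n)T_n$. Both assertions now follow from A.1 and Theorem 1. ∎

**Proof of Theorem 3.** Consider one group with responses $z_i=z_i(t_i,\mathbf x_i)$. A weighted least squares fit does not increase the weighted norm. By (10), the localized fit therefore has squared norm at most

$$\frac CM\sum_j\Lambda_j^2\sum_i\omega_j(t_i)z_i^2 .$$

In the $i$-th term, delete observation $i$ from the definition of $\Lambda_j$. This only increases $\Lambda_j$. By independence, Proposition 1 and $\sum_j\omega_j\le C$, the expected squared norm is at most

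$$\frac CM\sum_i\mathbb Ez_i^2 .\tag{20}$$

Taking $z_i=\rho_i$ and averaging over the groups gives the first term of (5).

Now write $\check{\boldsymbol\beta}=\sum_{i=1}^ny_i\mathbf c_i$. The random functions $\mathbf c_i$ are exchangeable and independent of the errors. By (20), applied to a coordinate vector and to $z_i\equiv1$,

$$\sum_i\mathbb E\|\mathbf c_i\|_h^2\le C/N,\qquad\mathbb E\Big\|\sum_i\mathbf c_i\Big\|_h^2\le C.$$

So the matrix $(\mathbb E\langle\mathbf c_i,\mathbf c_{i'}\rangle_h)$ has an eigenvalue at most $C/n$ on the constant vectors. On their orthogonal complement it has a single eigenvalue, at most $C/(nN)$. The trace of its product with $\Sigma_n$ is thus at most $C/N+C\lambda_{\max}(\Sigma_n)/n$. This gives the other two terms. ∎

**Proof of Theorem 4.** (i) Give the coefficient vector the prior $\mathcal N(0,\lambda^{-1}\mathbf I)$. The Bayes risk is

$$\mathbb E\operatorname{tr}\Big(\Gamma\big(\sigma^{-2}\Phi^T\Sigma_n^{-1}\Phi+\lambda\mathbf I\big)^{-1}\Big).$$

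As $\lambda\downarrow0$, it increases to a limit that is at least $c_1\sigma^2\mathbb ET_n$. Apply Theorem 1(ii).

(ii) Let $\boldsymbol\beta=\boldsymbol\beta'+\boldsymbol\zeta$, where $\boldsymbol\beta'\in\mathcal S_M$ has the same prior. Here $\boldsymbol\zeta$ is an independent step function with i.i.d. $\mathcal N(0,\mathbf I_r)$ values on $L$ intervals of equal $h$-mass. Since $e_M(\boldsymbol\beta)\le\|\boldsymbol\zeta\|_h$, the hypothesis gives

$$\mathbb E\|\boldsymbol\beta^\circ-\boldsymbol\beta'\|_h^2\le2r(C_*+1).$$

When no two $t_i$ share an interval, the data $y_i/|\mathbf x_i|$ follow model (1) with coefficient $\boldsymbol\beta'$, covariates $\mathbf x_i/|\mathbf x_i|$ and standard white noise. These covariates satisfy A.2. Let $L\to\infty$ and then $\lambda\downarrow0$. The computation in (i) gives $2r(C_*+1)\ge e^{cM}$, and the claim follows after decreasing $c$. ∎
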